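\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Pn}{\mathcal{P}_n}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}

\title{Specialized Equilibria in Heterogeneous Directed Networks:\\ A Sharp Regularity Threshold for Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The public goods game on a large random digraph with a fixed link probability $p\in(0,1)$ has a specialized equilibrium, or kernel, with high probability. This paper determines how much heterogeneity that guarantee tolerates when links are drawn independently from a graphon. We construct graphons arbitrarily close to $p$, in every H\"older norm of exponent below $1/2$, whose networks have no kernel with high probability. The exponent is optimal: the guarantee survives every sufficiently small perturbation of exponent $1/2$. For block models with link probabilities within $\varepsilon$ of $p$, where $p\le 1/2$ and $\varepsilon\le p/10$, the least number of groups that can destroy the guarantee is of order $p/\varepsilon^2$. With arbitrary fixed link probabilities in $(0,1)$, it is exactly three.
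\end{abstract}

\section{Introduction}

When the benefits of a public good travel along directed links, there may be no equilibrium in which some players provide the good and the others free-ride. Huang, Xu, Sun and Zhao's recent paper (Huang et al., 2025), which builds on Bramoull\'e and Kranton (2007), identifies these specialized equilibria with the kernels of the network. It then uses a theorem of Fernandez de la Vega (1990) to argue that non-existence is rare: if every link is present independently with the same fixed probability, a specialized equilibrium exists with probability tending to one. It closes by proposing to study kernels in the graphon framework of Parise and Ozdaglar (2023), where link probabilities depend on the players' types.

This paper shows how far the existence result extends in that direction. Throughout, the graphon is fixed and bounded away from $0$ and $1$, and the population grows.

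Our first result is a counterexample. For every $p\in(0,1)$ we give explicit continuous graphons, uniformly as close to $p$ as desired, for which the probability of a specialized equilibrium tends to zero. Links are independent given the types. All types have the same expected degrees, and the underlying undirected network has exactly the same distribution as in the homogeneous model. The graphons approach $p$ in every H\"older norm of exponent below $1/2$.

Our second result shows that the example is as regular as a small perturbation can be. If all link probabilities are at least $p$, and the rows of $-\ln(1-W)$ have $2$-variation at most $p/5$, then the graphon $W$ yields a specialized equilibrium with probability tending to one. Existence is therefore robust to small H\"older perturbations of a constant if and only if the exponent is at least $1/2$. For $p\le1/2$, the bound $p/5$ is also optimal up to an absolute constant.

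We then turn to finitely many groups. If link probabilities lie within $\varepsilon\le p/10$ of $p\le1/2$, the least number of groups that can destroy existence is between $p/(10\varepsilon^2)$ and $240p/\varepsilon^2$. Without a bound on the differences between groups, two groups never destroy existence and three can.

The work belongs to the literature on kernels of random digraphs, begun by Fernandez de la Vega (1990) and Tomescu (1990). The closest extensions we know treat all vertices alike. Gao (2017) finds a phase transition when the two directions of a pair are correlated, and Wen et al.\ (2016) generalize the theorem to random logic programs. Le Bars (1998) uses variants of the kernel property to refute zero--one laws, an earlier sign of how delicate it is. We know of no earlier existence or non-existence theorem for kernels of dense digraphs sampled from a non-constant graphon.

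A second related literature concerns cliques in graphon samples. Dole\v{z}al, Hladk\'y and M\'ath\'e (2017) determine the clique number by optimizing over the types in a clique and applying the second moment method. Our existence proof follows that general plan. Their limiting constant is continuous under uniform perturbations of the graphons considered here, in contrast with kernel existence. McKinley (2019) relates clique size to H\"older regularity at points where the graphon equals one, a case we exclude.

Section 2 sets up the game and the random network. Section 3 gives the counterexample and the matching existence theorem. Section 4 treats block models, and Section 5 discusses the results. Proofs are in the appendices.

\section{Model}

There are $n$ players in a loopless digraph $\G=(g_{ij})$. Player $i$ chooses an effort $e_i\ge0$ and receives $b(e_i+\sum_j g_{ij}e_j)-ce_i$. Here $b$ is increasing and strictly concave, and $b'(e^*)=c$ for some $e^*>0$. A Nash equilibrium is \emph{specialized} if every effort is $0$ or $e^*$.

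A \emph{kernel} is a set $K$ of players with no link inside it, such that every player outside $K$ has a link into $K$. The best response is $\max\{0,e^*-\sum_jg_{ij}e_j\}$, so the contributor sets of specialized equilibria are exactly the kernels (Huang et al., 2025, Theorem 1).

\begin{definition}
A graphon is a Borel function $W$ on $[0,1]^2$, not necessarily symmetric, with $0<\inf W\le\sup W<1$. In the network $\G(n,W)$, players have independent uniform types $X_1,\dots,X_n$. Given the types, each link $i\to j$ with $i\neq j$ is present independently with probability $W(X_i,X_j)$. We write $\Pn(W)$ for the probability that the game on $\G(n,W)$ has a specialized equilibrium.
\end{definition}

Proposition 2 of Huang et al.\ (2025) states that $\Pn(W)\to1$ when $W$ is constant. We measure departures from that case through the \emph{link intensity} $L=-\ln(1-W)$.

\begin{definition}
The row variation of $W$ is
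\[
V(W)=\sup_{y}\ \sup_{t_0<t_1<\dots<t_r}\Big(\sum_{i=1}^r\big(L(y,t_i)-L(y,t_{i-1})\big)^2\Big)^{1/2}.
\]
\end{definition}

This is Wiener's $2$-variation, taken along the roughest row. If every row satisfies $|L(y,t)-L(y,t')|\le H|t-t'|^{1/2}$, then $V(W)\le H$. For $0<\gamma\le1$, the $C^\gamma$ norm of a function is its supremum norm plus its H\"older constant of exponent $\gamma$.

\section{Existence of Specialized Equilibria under a Graphon}

\subsection{Nearly Homogeneous Networks without Kernels}

We use the Rudin--Shapiro signs $r_1,r_2,\ldots\in\{-1,1\}$. They satisfy
\begin{equation}\label{RS}
\Big|\sum_{j=1}^N r_jz^j\Big|\le5\sqrt N\qquad\text{for all }N\ge1\text{ and }|z|=1
\end{equation}
(Rudin, 1959). For $p\in(0,1)$, $H>0$ and an integer $J\ge1$, define
\[
h_J(t)=\frac4\pi\sum_{j>J}r_j\,\frac{\sin(2\pi(2j-1)t)}{2j-1},
\qquad
W_J(x,y)=1-(1-p)\,\e^{-Hh_J(y-x)}.
\]
Thus $h_J$ is a square wave whose low frequencies have been removed and whose other frequencies have been given new signs. Series of this kind are the classical examples of $1/2$-H\"older functions whose Fourier series do not converge absolutely.

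\begin{theorem}[Non-existence]\label{T1}
There is an absolute constant $C_0$ with the following property. Let $p\in(0,1)$ and $H>p/(1-p)$. For all sufficiently large $J$, the function $W_J$ is a continuous graphon, and:
\begin{enumerate}
\item[(i)] $\Pn(W_J)=O(n^{-\delta})$ as $n\to\infty$, for some $\delta>0$;
\item[(ii)] $\sup|W_J-p|\le C_0HJ^{-1/2}$ and $V(W_J)\le C_0H$, and $W_J\to p$ in $C^\gamma$ as $J\to\infty$ for every $\gamma<1/2$;
\item[(iii)] the undirected network underlying $\G(n,W_J)$ has the same distribution as the one underlying $\G(n,p)$.
\end{enumerate}
\end{theorem}

The perturbation is antisymmetric, so it does not change the chance that $k$ prospective contributors are mutually unlinked. It does make them serve some types better than others. By convexity, uneven service leaves more players unserved. The homogeneous model can absorb a loss of about $(1-p)^{-k}$ in its count of kernels, and the proof shows that uneven service costs at least about $(1+H)^k$.

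A plain square wave of amplitude $H>p/(1-p)$ would make some link probabilities negative. The Rudin--Shapiro signs retain the mean-square effect of its high frequencies while making their sum uniformly small.

\subsection{A Matching Existence Theorem}

\begin{theorem}[Existence]\label{T2}
Let $W$ be a graphon with $W\ge p>0$ and $V(W)\le p/5$. Then $\Pn(W)\to1$.
\end{theorem}

No regularity is required in the first variable of $W$, so players may differ widely in how many others they benefit from. The proof looks for contributors whose types are spread more evenly than those of a random sample. Such sets are rare, but they serve each type predictably. When $V(W)$ is small, the gain outweighs the rarity.

\begin{corollary}[Sharp Threshold]\label{C1}
\begin{enumerate}
\item[(i)] Let $p\in(0,1)$ and $\gamma\in(0,1]$. The constant graphon $p$ has a $C^\gamma$ neighborhood in which every graphon satisfies $\Pn(W)\to1$ if and only if $\gamma\ge1/2$.
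\item[(ii)] For $0<p\le1/2$,
\[
p/5\ \le\ \inf\{V(W):W\ge p,\ \Pn(W)\not\to1\}\ \le\ 5C_0\,p.
\]
\end{enumerate}
\end{corollary}

\begin{example}
Let $W(x,y)=1-(1-p)\exp\big(-\tfrac p{20}\sin2\pi(y-x)\big)$. A given pair is unlinked with probability $(1-p)^2$, while a given link is absent with probability greater than $1-p$. After averaging over types, the two directions of a pair are therefore negatively correlated, as they are under $W_J$. Yet $W\ge0.95p$ and $V(W)\le\sqrt8\,p/20<0.19p$, so $\Pn(W)\to1$. Negative correlation alone does not explain Theorem \ref{T1}.
\end{example}

\section{Networks with Finitely Many Groups}

A \emph{block model with $m$ groups} is a graphon that equals a constant $W_{ij}$ on $C_i\times C_j$, where the intervals $C_1,\dots,C_m$ partition $[0,1]$ and have lengths $\pi_i>0$. The obstruction here is arithmetic. A kernel must draw an integer number of contributors from each group, and every integer choice may serve the groups too unevenly.

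\begin{theorem}[Small Differences between Groups]\label{T3}
Let $0<p\le1/2$ and $0<\varepsilon\le p/10$. Consider block models with $|W_{ij}-p|\le\varepsilon$ for all $i,j$.
\begin{enumerate}
\item[(i)] Every such model with at most $p/(10\varepsilon^2)$ groups has $\Pn(W)\to1$, whatever the group shares.
\item[(ii)] Some such model with at most $240p/\varepsilon^2$ groups has $\Pn(W)\to0$.
\end{enumerate}
\end{theorem}

Rounding the number of contributors in $m$ groups perturbs each group's total intensity toward the contributors by about $\varepsilon\sqrt m$. The loss is quadratic in this error, and the available slack is of order $p$. Part (ii) uses Paley tournaments to show that no rounding can do substantially better.

\begin{theorem}[Arbitrary Differences between Groups]\label{T4}
\begin{enumerate}
\item[(i)] Every block model with at most two groups has $\Pn(W)\to1$.
\item[(ii)] The following block model has $\Pn(W)\to0$:
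\[
(\pi_1,\pi_2,\pi_3)=\Big(\frac23,\frac16,\frac16\Big),\qquad
(W_{ij})=\begin{pmatrix}0.10&0.95&0.05\\0.05&0.10&0.95\\0.95&0.05&0.10\end{pmatrix}.
\]
\end{enumerate}
\end{theorem}

With two groups, each needs fewer contributors when the other has more. Composing these two responses gives a monotone map, which has an integer fixed point. Three groups arranged in a cycle need not have one.

\section{Discussion and Conclusion}

The existence of specialized equilibria in a large homogeneous network is robust to small perturbations of H\"older exponent $1/2$, and to no lower exponent. This constrains the theory of graphon kernels proposed by Huang et al.\ (2025). A condition on $W$ that holds for constants and implies $\Pn(W)\to1$ cannot be open in the uniform norm. It therefore cannot be open in the weaker operator or cut norms either.

The results are asymptotic. The kernels involved have order $\ln n$ members, so weak heterogeneity may matter only in very large populations. Corollary \ref{C1}(i) is also local: it says nothing about smooth graphons far from a constant. A criterion for all graphons remains open, as do the optimal constants in Theorems \ref{T2} and \ref{T3}.

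\section*{References}
\begingroup\parindent0pt\parskip3pt\small

Bramoull\'e, Y. and R. Kranton (2007). Public goods in networks. \emph{Journal of Economic Theory} 135.

Breusch, R. (1932). Zur Verallgemeinerung des Bertrandschen Postulates, da\ss\ zwischen $x$ und $2x$ stets Primzahlen liegen. \emph{Mathematische Zeitschrift} 34.

Dole\v{z}al, M., J. Hladk\'y and A. M\'ath\'e (2017). Cliques in dense inhomogeneous random graphs. \emph{Random Structures \& Algorithms} 51. arXiv:1510.02335.

Fernandez de la Vega, W. (1990). Kernels in random graphs. \emph{Discrete Mathematics} 82.

Gao, Y. (2017). A random model for argumentation framework: Phase transitions, empirical hardness, and heuristics. \emph{Proceedings of IJCAI}.

Huang, J., Y. Sun, F. Xu and W. Zhao (2025). Public goods provision in directed networks: A kernel approach. arXiv:2512.23193.

Le Bars, J.-M. (1998). Fragments of existential second-order logic without 0-1 laws. \emph{Proceedings of LICS}.

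Lov\'asz, L., J. Spencer and K. Vesztergombi (1986). Discrepancy of set-systems and matrices. \emph{European Journal of Combinatorics} 7.

McKelvey, R. and T. Palfrey (1995). Quantal response equilibria for normal form games. \emph{Games and Economic Behavior} 10.

McKinley, G. (2019). Super-logarithmic cliques in dense inhomogeneous random graphs. arXiv:1903.01495.

Parise, F. and A. Ozdaglar (2023). Graphon games: A statistical framework for network games and interventions. \emph{Econometrica} 91.

Rudin, W. (1959). Some theorems on Fourier coefficients. \emph{Proceedings of the American Mathematical Society} 10.

Tomescu, I. (1990). Almost all digraphs have a kernel. \emph{Discrete Mathematics} 84.

Wen, L., K. Wang, Y.-D. Shen and F. Lin (2016). A model for phase transition of random answer-set programs. \emph{ACM Transactions on Computational Logic} 17.

\endgroup

\appendix

\section{Proofs in Section 3}

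Let $\lambda=\inf L>0$ and $\Lambda=\sup L<\infty$. Implied constants may depend on $W$ unless stated otherwise, and $\|\cdot\|$ is the $L^2$ or $\ell^2$ norm. For $x\in[0,1]^k$, put
\[
u_x(y)=\sum_{j=1}^kL(y,x_j),\qquad a(x)=\int_0^1\e^{-u_x(y)}dy,\qquad I(x)=\sum_{i\ne j}L(x_i,x_j).
\]
Then $\e^{-\Lambda k}\le a(x)\le\e^{-\lambda k}$. Given that a set of $k$ players has types $x$, it is a kernel with probability
\[
Q(x)=\e^{-I(x)}(1-a(x))^{n-k}.
\]

\subsection{The Proof of Theorem \ref{T1}}

\begin{lemma}\label{L1}
Let $B_k=\int_{[0,1]^k}\e^{-I(x)}a(x)^{-k}dx$. If $B_k\le\e^{-\eta k}$ for some $\eta>0$ and all large $k$, then $\Pn(W)=O(n^{-\eta/(2\Lambda)})$.
\end{lemma}

\begin{proof}
The expected number of kernels of size $k$ is $\binom nk\int Q$. This is at most $B_k$, because $\binom nka^k(1-a)^{n-k}\le1$. Sum this bound over $k>\ln n/(2\Lambda)$. For the remaining $k$ we have $a\ge n^{-1/2}$, so the expectation is at most $n^k\exp(-(n-k)/\sqrt n)$, which is negligible.
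\end{proof}

Let $\mathrm{sq}$ be the function of period one that equals $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. For independent uniform $x_1,\dots,x_k$, let $D_k(y)=\sum_j\mathrm{sq}(x_j-y)$.

\begin{lemma}\label{L2}
For $\alpha>0$ and $k\ge1$, $\ \E(1+\alpha\|D_k\|^2)^{-(k+1)}\le(k+1)(1+\sqrt{2\alpha})^{-k}$.
\end{lemma}

\begin{proof}
Let $t_j=2x_j\bmod1$ and $\epsilon_j=\mathrm{sq}(x_j)$. These are independent uniform points and independent fair signs. For almost every $t\in[0,1)$,
\[
D_k(t/2)=\sum_j\epsilon_j\operatorname{sign}(t_j-t)=-D_k(t/2+1/2).
\]
The points $t_j$ cut $[0,1]$ into intervals whose lengths $s_0,\dots,s_k$ are uniform on the simplex. Let $z_0,\dots,z_k$ be the successive values of $D_k(t/2)$ on them. Then $z_0=\sum_j\epsilon_j$ and $z_i=z_{i-1}-2\epsilon_{(i)}$, where $\epsilon_{(i)}$ is the sign of the $i$th point from the left. In particular $z_k=-z_0$, and $z$ is independent of $s$.

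Feynman's parameter formula states that $\E(\sum_is_ic_i)^{-(k+1)}=\prod_ic_i^{-1}$ for positive $c_0,\dots,c_k$. Since $\|D_k\|^2=\sum_is_iz_i^2$, the expectation in the lemma equals $\E\prod_{i=0}^kU(z_i)$, where $U(z)=(1+\alpha z^2)^{-1}$.

Define a symmetric operator on $\ell^2(\mathbb Z)$ by $T(z,z')=\frac12\sqrt{U(z)U(z')}$ if $|z-z'|=2$, and $T(z,z')=0$ otherwise. Summing over paths and using $U\le1$ gives
\[
\E\prod_{i=0}^kU(z_i)\le\sum_{z\in\{-k,-k+2,\dots,k\}}T^k(z,-z)\le(k+1)\|T\|_{\rm op}^k .
\]

It remains to bound $\|T\|_{\rm op}$, which we do by a discrete version of the uncertainty principle. For finitely supported $\psi\ge0$, let $A=\sum_z\psi(z)\psi(z+2)$. By Cauchy--Schwarz,
\[
2A=\sum_zz\psi(z)\big(\psi(z-2)-\psi(z+2)\big)\le2\|z\psi\|\,\|\psi(\cdot+2)-\psi\|=2\|z\psi\|\sqrt{2(\|\psi\|^2-A)}.
\]
Hence $\sqrt{2\alpha}\,A\le\alpha\|z\psi\|^2+\|\psi\|^2-A$. For $v=\psi/\sqrt U$, this says $(1+\sqrt{2\alpha})\langle v,Tv\rangle\le\|v\|^2$. As $T$ is symmetric with nonnegative entries, $\|T\|_{\rm op}\le(1+\sqrt{2\alpha})^{-1}$.
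\end{proof}

\begin{lemma}\label{L3}
For $\alpha>0$, $k\ge3$ and every fixed real $\phi\in L^2[0,1]$,
\[
\E(1+\alpha\|D_k-\phi\|^2)^{-k}\le k(1+\sqrt{2\alpha})^{-(k-2)}.
\]
\end{lemma}

\begin{proof}
We first show that $\E\exp(-s\|D_r-\phi\|^2)\le\E\exp(-s\|D_r\|^2)$ for even $r$ and $s>0$. By dominated convergence, it suffices to prove this after projecting onto finitely many real Fourier coordinates. There $\exp(-s\|v\|^2)=\E\cos\langle\xi,v\rangle$ for a Gaussian vector $\xi$. The summands of $D_r$ are independent and symmetric, since shifting $x_j$ by $1/2$ reverses the sign. Their common characteristic function $\chi$ is therefore real, and for each $\xi$,
\[
\E\cos\langle\xi,D_r-\phi\rangle=\chi(\xi)^r\cos\langle\xi,\phi\rangle\le\chi(\xi)^r=\E\cos\langle\xi,D_r\rangle .
\]
This proves the claim.

The function $t\mapsto(1+\alpha t)^{-(r+1)}$ is a mixture of exponentials $\e^{-st}$. So, for even $r$, Lemma \ref{L2} remains true with $D_r-\phi$ in place of $D_r$. Take the even $r\in\{k-2,k-1\}$, condition on the other points, and absorb their summands into $\phi$. Since $k\ge r+1$, the lemma follows.
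\end{proof}

\paragraph{Parts (ii) and (iii).} In this paragraph implied constants are absolute. By \eqref{RS} and summation by parts, $h_N$ converges uniformly and $\sup|h_N|=O(N^{-1/2})$. For $N>J$, \eqref{RS} also gives $\sup|(h_J-h_N)'|\le80\sqrt N$. Given $0<|t-t'|\le1$, take $N=\lceil1/|t-t'|\rceil$. Use the first bound for $h_J$ if $N\le J$, and write $h_J=(h_J-h_N)+h_N$ otherwise. In both cases we obtain, for an absolute $C_0$,
\[
\sup|h_J|\le C_0J^{-1/2},\qquad|h_J(t)-h_J(t')|\le C_0|t-t'|^{1/2}.
\]
For $\gamma<1/2$, these bounds make the $\gamma$-H\"older constant of $h_J$ at most $O(J^{\gamma-1/2})$.

Let $\ell=-\ln(1-p)$. Then $L(x,y)=\ell+Hh_J(y-x)$, which is bounded away from zero for large $J$. The map $t\mapsto1-\e^{-t}$ is $1$-Lipschitz on $[0,\infty)$, and (ii) follows. Since $h_J$ is odd, $L(x,y)+L(y,x)=2\ell$. Whatever the types, pairs are thus unlinked independently with probability $(1-p)^2$. This is (iii).

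\paragraph{Part (i).} Let $v_x(y)=H\sum_jh_J(x_j-y)$. Oddness gives $I(x)=\ell k(k-1)$. Because $v_x(y+1/2)=-v_x(y)$,
\[
a(x)=\e^{-\ell k}\int_0^1\cosh v_x(y)\,dy\ge\e^{-\ell k}\big(1+\tfrac12\|v_x\|^2\big).
\]
Let $\Pi$ be the orthogonal projection onto the $2J$-dimensional span of the sines and cosines of frequencies $1,3,\dots,2J-1$. The Fourier coefficients of $h_J$ agree up to sign with those of $\mathrm{sq}-\Pi\,\mathrm{sq}$. By Parseval's identity, $\|v_x\|=H\|D_k-\Pi D_k\|$. With $\alpha=H^2/2$, we get
\[
B_k\le(1-p)^{-k}\,\E\big(1+\alpha\|D_k-\Pi D_k\|^2\big)^{-k}.
\]

The ball of radius $k$ in the range of $\Pi$ contains $\Pi D_k$. It has a $k^{-1/2}$-net $\mathcal F$ of size $O(k^{3J})$. By orthogonality, some $\phi\in\mathcal F$ satisfies $\|D_k-\phi\|^2\le\|D_k-\Pi D_k\|^2+1/k$. Therefore
\[
\big(1+\alpha\|D_k-\Pi D_k\|^2\big)^{-k}\le\e^{\alpha}\sum_{\phi\in\mathcal F}\big(1+\alpha\|D_k-\phi\|^2\big)^{-k}.
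\]
Lemma \ref{L3} now yields
\[
B_k=O(k^{3J+1})\,\big((1-p)(1+H)\big)^{-k}.
\]
The assumption on $H$ says that $(1-p)(1+H)>1$, so Lemma \ref{L1} applies. \qed

\subsection{Two Existence Lemmas}

The first lemma is a weighted second moment argument.

\begin{lemma}\label{L4}
Fix $\eta>0$. For each large $n$, let $k=\Theta(\ln n)$ and $\zeta=o(k)$. Let $f$ be a symmetric probability density on $[0,1]^k$, and let $f_j$ be its marginal on $j$ coordinates. Suppose that whenever $f(x)>0$,
\begin{enumerate}
\item[(a)] $na(x)\le\e^{\zeta}$;
\item[(b)] $f(x)\le\e^{-\eta k}\binom nkQ(x)$;
\item[(c)] $f_j(x_1,\dots,x_j)\le\prod_{i\le j}n\,\e^{\zeta-u_x(x_i)}$ for $1\le j\le k$.
\end{enumerate}
Then $\Pn(W)\to1$.
\end{lemma}

\begin{proof}
Write $X_K$ for the types of a set $K$, and put
\[
Y=\sum_{|K|=k}Y_K,\qquad Y_K=\frac{f(X_K)}{\binom nkQ(X_K)}\,\mathbf 1\{K\text{ is a kernel}\}.
\]
Then $\E Y=1$, and $Y_K\le\e^{-\eta k}$ by (b). Since $\Pr(Y>0)\ge1/\E Y^2$, it suffices to prove $\E Y^2\le1+o(1)$. Split the pairs $K,K'$ according to $s=|K'\setminus K|$, and let $c_0=\lambda/(2\lambda+2\Lambda)$.

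\textbf{Case 1: $s\le c_0k$.} Condition on $X_K=x$, where $f(x)>0$, and on $K$ being a kernel. The outside players, each taken with its type and its links to and from $K$, remain independent. Fix a subset of $K$ of size $k-s$. An outside player has no link to or from this subset with probability at most
\[
\frac{a(x)\,\e^{\Lambda s}\,\e^{-\lambda(k-s)}}{1-a(x)}\le2a(x)\e^{-\lambda k/2}.
\]
By (a), the conditional expected number of kernels $K'$ of size $k$ with this value of $s$ is at most $(2k\,\e^{\zeta-\lambda k/2})^s$. The sum over $s\ge0$ is at most $2$ for large $n$. These pairs contribute at most $2\e^{-\eta k}$ to $\E Y^2$.

\textbf{Case 2: $s>c_0k$.} Let $j=k-s$. Condition on the types $x$, $x'$ and $z$ of $K$, $K'$ and $K\cap K'$, where $f(x)f(x')>0$. Put $a=a(x)$ and $a'=a(x')$. Let $a''\le a\e^{-\lambda s}$ be the probability that an outside player has no link into $K\cup K'$. Both sets are kernels with probability at most
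\[
\e^{-I(x)-I(x')+I(z)}(1-a-a'+a'')^{n-k-s}\le(1+o(1))\,Q(x)Q(x')\,\e^{I(z)}.
\]
The inequality holds uniformly, because $1-a-a'+a''\le(1-a)(1-a')(1+4a'')$, while $na''\le\e^{\zeta-\lambda c_0k}$ and $k(a+a')\le 2k\e^{-\lambda k}$ both tend to zero.

Two uniformly chosen $k$-sets share exactly $j$ players with probability at most $(k^2/n)^j$. Disjoint pairs therefore contribute at most $1+o(1)$, and pairs with overlap $j\ge1$ contribute at most
\[
(1+o(1))\,(k^2/n)^j\int f_j(z)^2\e^{I(z)}dz.
\]
If $f_j(z)>0$, then $z$ extends to some $x$ with $f(x)>0$, and $\sum_{i\le j}u_x(z_i)\ge I(z)+\lambda js$. By (c), $f_j(z)\e^{I(z)}\le(n\e^{\zeta-\lambda s})^j$. The contribution is thus at most $(1+o(1))(k^2\e^{\zeta-\lambda c_0k})^j$, whose sum over $j\ge1$ is $o(1)$.
\end{proof}

We next choose a target distribution for the contributors' types. It is an analogue of the logit equilibrium of McKelvey and Palfrey (1995). The integral operator defined by $L$ is compact on $L^2$. Schauder's theorem, applied on $\{0\le\mu\le n\}$, therefore gives a function $\mu$ with
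\[
\mu(y)=n\exp\Big(-\int L(y,t)\mu(t)\,dt\Big).
\]
We take the version for which this holds at every $y$. Its mass $\kappa=\int\mu$ satisfies $\kappa\e^{\lambda\kappa}\le n\le\kappa\e^{\Lambda\kappa}$, so $\kappa=\Theta(\ln n)$. Set
\[
k=\lceil\kappa\rceil,\qquad\theta=k-\kappa,\qquad\nu=\mu/\kappa,\qquad w(y)=\int L(y,t)\nu(t)\,dt .
\]
Then $\nu=(n/\kappa)\e^{-\kappa w}$.

A \emph{sampling scheme} consists, for each large $n$, of probability densities $\nu_1,\dots,\nu_k$ with $\sum_j\nu_j=k\nu$. Draw one point from each independently, and list the points in uniformly random order. Let $x$ be the list and $\tilde f$ its density, and put
\[
R(x)=\frac{\tilde f(x)}{\prod_i\nu(x_i)},\qquad\Delta=\E\ln R(x).
\]
Below, $\osc_A$ denotes the supremum minus the infimum over $A$.

\begin{lemma}\label{L5}
Suppose that a sampling scheme and constants $\omega,\sigma\ge0$ satisfy, for all $y$ and all large $n$,
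\[
\osc_{[0,1]}L(y,\cdot)\le\omega,\qquad\sum_j\big(\osc_{\{\nu_j>0\}}L(y,\cdot)\big)^2\le\sigma^2 .
\]
If $\ \omega+(\e^{\sigma^2/8}-1)+\limsup_n\Delta/k<\inf W$, then $\Pn(W)\to1$.
\end{lemma}

\begin{proof}
Let $S(x)=\ln\big(\binom nkQ(x)/\tilde f(x)\big)$ and $\bar w=\int w\nu$. We estimate $\E S$ term by term. Stirling's formula and the formula for $\nu$ give
\[
\ln\binom nk-\E\ln\tilde f(x)=k+k\kappa\bar w-\Delta-o(k).
\]
By independence, and because $L(y,t)\ge w(y)-\omega$,
\[
\E I(x)=k^2\bar w-\sum_j\iint\nu_j(y)L(y,t)\nu_j(t)\,dt\,dy\le k^2\bar w-k\bar w+k\omega .
\]
For each $y$, the variable $u_x(y)$ is a sum of independent terms and has mean $kw(y)$. Hoeffding's lemma gives $\E\e^{-u_x(y)}\le\e^{-kw(y)+\sigma^2/8}$, and hence
\[
n\,\E a(x)\le\kappa\,\e^{\sigma^2/8}\int\e^{-\theta w}\nu\le k\Big(\int\e^{-\theta w}\nu+\e^{\sigma^2/8}-1\Big).
\]
Finally, $(n-k)\ln(1-a)\ge-(1+o(1))na$ uniformly, since $a\le\e^{-\lambda k}$. Adding these estimates,
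\[
\frac{\E S}k\ge\int\big(1+(1-\theta)w-\e^{-\theta w}\big)\nu-\omega-(\e^{\sigma^2/8}-1)-\frac\Delta k-o(1).
\]
We have $\e^{-\theta w}-\e^{-w}\le(1-\theta)w$, so the integral is at least $\int(1-\e^{-w})\nu\ge\inf W$. Thus $\E S\ge3\eta k$ for some $\eta>0$ and all large $n$.

Since $\nu\ge\e^{-\Lambda k}$, we have $S\le O(k^2)-\ln R$. Also $\Pr(R<t)\le t$ for $t>0$. It follows that $\E\max(S,0)^2=O(k^4)$. By Cauchy--Schwarz,
\[
\eta k\le\E\big[S\,\mathbf 1\{S\ge2\eta k\}\big]\le O(k^2)\Pr(S\ge2\eta k)^{1/2}.
\]
Let $f$ be $\tilde f$ conditioned on the symmetric event $\{S\ge2\eta k\}$. Then $f\le O(k^2)\tilde f$, and condition (b) of Lemma \ref{L4} holds for large $n$.

Whenever $\tilde f(x)>0$, Cauchy--Schwarz gives $|u_x(y)-kw(y)|\le\sigma\sqrt k$ for all $y$. Hence $na(x)\le\kappa\e^{\sigma\sqrt k}$. Each $\nu_i$ is at most $k\nu\le2n\e^{-\kappa w}$, so
\[
f_j(x_1,\dots,x_j)\le O(k^2)\prod_{i\le j}2n\,\e^{\Lambda+\sigma\sqrt k-u_x(x_i)} .
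\]
Conditions (a) and (c) therefore hold with $\zeta=O(\sqrt k)$.
\end{proof}

Our schemes have the following form. The interval $[0,1]$ is partitioned into cells $C_i$ with $\bar N_i=k\int_{C_i}\nu>0$. Each $\nu_j$ is a mixture of the densities $\rho_i$, where $\rho_i$ is $\nu$ conditioned on $C_i$. Let $N_i$ be the number of sampled points in $C_i$, so that $\E N_i=\bar N_i$. Let $P(N)$ be the probability mass function of the vector $N$.

Given $N$, the list $x$ has the same law as an independent $\nu$-sample with these counts. Hence
\[
R=P(N)\Big/\Big(k!\prod_i\frac{(\bar N_i/k)^{N_i}}{N_i!}\Big).
\]
Use $k!\ge(k/\e)^k$, the bound $r!\le\e\sqrt r\,(r/\e)^r$ for $r\ge1$, and $\sum_iN_i\ln(N_i/\bar N_i)\le\sum_i(N_i-\bar N_i)^2/\bar N_i$. They give
\begin{equation}\label{cost}
\ln R\le\ln P(N)+\sum_i\Big(1+\tfrac12\ln\max(N_i,1)+\frac{(N_i-\bar N_i)^2}{\bar N_i}\Big).
\end{equation}

\subsection{The Proof of Theorem \ref{T2}}

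Let $r=\lceil4/p\rceil\le5/p$ and $V=V(W)$. For large $n$, write $k=\bar N_1+\dots+\bar N_M$ with integers $2r\le\bar N_i<4r$ and $M\ge2$. Cut $[0,1]$ into consecutive intervals $C_i$ of $\nu$-mass $\bar N_i/k$.

For each $i<M$, draw $2r$ points from $(\rho_i+\rho_{i+1})/2$. In addition, draw $\bar N_i-2r$ points from $\rho_i$ when $1<i<M$, and $\bar N_i-r$ points from $\rho_i$ when $i\in\{1,M\}$. These densities sum to $k\nu$, so they form a sampling scheme.

The squared oscillations of a row of $L$ over disjoint intervals sum to at most $V^2$. The cells form one disjoint family, and the unions $C_i\cup C_{i+1}$ form two. We may thus take $\omega=V$ and $\sigma^2=4rV^2+2r\cdot2V^2=8rV^2$.

Let $r+\xi_i$ be the number of points drawn from $(\rho_i+\rho_{i+1})/2$ that land in $C_i$, and set $\xi_0=\xi_M=0$. Then $N_i=\bar N_i+\xi_i-\xi_{i-1}$, so $N_i\le6r$ and $\operatorname{Var}N_i\le r$. The vector $N$ determines the independent variables $\xi_1,\dots,\xi_{M-1}$. Each takes any given value with probability at most $\binom{2r}r4^{-r}\le r^{-1/2}$. By \eqref{cost} and $M\le k/(2r)$,
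\[
\Delta\le-\frac{M-1}2\ln r+M\Big(1+\frac12\ln6r+\frac12\Big)\le2.4M+\frac12\ln r\le0.3pk+O(1).
\]
Since $\omega\le0.2p$ and $\e^{\sigma^2/8}-1\le\e^{p/5}-1\le0.25p$, the sum in Lemma \ref{L5} is at most $0.75p<\inf W$. \qed

\subsection{The Proof of Corollary \ref{C1}}

Let $\gamma\ge1/2$ and $\|W-p\|_{C^\gamma}\le\varepsilon$. Then $W\ge p-\varepsilon$ and $V(W)\le\varepsilon/(1-p-\varepsilon)$, so Theorem \ref{T2} applies when $\varepsilon$ is small. For $\gamma<1/2$, Theorem \ref{T1} gives counterexamples in every neighborhood. This proves (i).

The lower bound in (ii) is Theorem \ref{T2}. For the upper bound, apply Theorem \ref{T1} with $p'=4p/3$ in place of $p$, and with $H=5p>p'/(1-p')$. For large $J$ we have $W_J\ge p$. \qed

\section{Proofs in Section 4}

For a block model, regard $L$ as an $m\times m$ matrix and $\pi$ as the vector of shares. For $z\in\mathbb R^m$, let
\[
\Psi(z)=\ln\Big(\frac1m\sum_i\e^{z_i}\Big)-\frac1m\sum_iz_i .
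\]
This function is unchanged when the same constant is added to every coordinate.

\begin{lemma}\label{L6}
Suppose that $L_{ii}=d$ for all $i$, and that
\begin{enumerate}
\item[(a)] every probability vector $\tau$ with $\tau^{\top}L\tau=\min_i(L\tau)_i$ is uniform;
\item[(b)] $\inf_{N\in\mathbb Z^m}\Psi(\ln\pi-LN)>d$.
\end{enumerate}
Then $\Pn(W)\to0$.
\end{lemma}

\begin{proof}
Suppose that $x\in[0,1]^k$ has $N_i$ points in group $i$. Then $I(x)=N^\top LN-dk$ and $a=a(x)=\sum_i\pi_i\e^{-(LN)_i}$. Put $\tau=N/k$ and $\beta_i=\pi_i\e^{-(LN)_i}/a$. The relative entropy $\KL(\tau\|\beta)=\sum_i\tau_i\ln(\tau_i/\beta_i)$ satisfies
\begin{equation}\label{KL}
\KL(\tau\|\beta)=\KL(\tau\|\pi)+k\,\tau^\top L\tau+\ln a .
\end{equation}
The set of $x$ with counts $N$ has measure at most $\e^{-k\KL(\tau\|\pi)}$. Hence
\[
B_k\le(k+1)^m\max_N\exp\big(k[d-\KL(\tau\|\beta)]\big),
\]
where $N$ ranges over the count vectors of total $k$. By Lemma \ref{L1}, it suffices to exclude a sequence of count vectors with $k\to\infty$ and $\limsup\KL(\tau\|\beta)\le d$.

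Along such a sequence, \eqref{KL} gives
\[
\KL(\tau\|\beta)\ge k\big(\tau^\top L\tau-\min_i(L\tau)_i\big)+\ln\min_i\pi_i .
\]
By (a), every limit point of $\tau$ is uniform. Since $\KL(\tau\|\beta)$ stays bounded, so does every $\ln\beta_i$. Therefore
\[
\KL(\tau\|\beta)=-\ln m-\frac1m\sum_i\ln\beta_i+o(1)=\Psi(\ln\pi-LN)+o(1),
\]
which contradicts (b).
\end{proof}

\subsection{The Proof of Theorem \ref{T3}}

\paragraph{Part (i).} We apply Lemma \ref{L5} with the groups as cells. Draw $\lfloor\bar N_i\rfloor$ points from each $\rho_i$. Fewer than $m$ points remain. Draw them from the mixture of the $\rho_i$ whose weights are proportional to $\bar N_i-\lfloor\bar N_i\rfloor$. This is a sampling scheme with $\operatorname{Var}N_i\le\bar N_i$, so \eqref{cost} gives $\Delta\le O(\ln k)$.

Since $1-W\ge0.45$, we may take $\omega=4.5\varepsilon\le0.45p$. Rows of $L$ are constant on each group, so we may take $\sigma^2=m\omega^2\le2.025p$. As $p\le1/2$, this gives $\e^{\sigma^2/8}-1\le0.28p$. The sum in Lemma \ref{L5} is at most $0.73p<0.9p\le\inf W$.

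\paragraph{Part (ii).} For every $t\ge7$ there is a prime congruent to $3$ modulo $4$ between $t$ and $2t$ (Breusch, 1932). Choose such a prime $m$ for $t=120p/\varepsilon^2\ge24000$. Let $A$ be the Paley matrix, whose $(i,j)$ entry is the Legendre symbol of $j-i$ modulo $m$. It satisfies the standard identities
\[
A^\top=-A,\qquad A\mathbf 1=0,\qquad A^\top A=m\,\mathrm{Id}-\mathbf 1\mathbf 1^\top .
\]
Set $L_{ij}=\ell+\varepsilon A_{ij}>0$, where $\ell=-\ln(1-p)$. Then $|W_{ij}-p|\le\varepsilon$ and $L_{ii}=\ell$.

If $\tau$ is as in Lemma \ref{L6}(a), then $A\tau\ge0$, because $\tau^\top A\tau=0$. The coordinates of $A\tau$ sum to zero, so $A\tau=0$ and $\tau$ is uniform.

We choose the shares by a volume argument, as in the determinant bound of Lov\'asz, Spencer and Vesztergombi (1986). Work in the hyperplane $\mathcal H=\{\sum_iz_i=0\}$, and measure volume in its first $m-1$ coordinates. The lattice $\mathcal L=\varepsilon A\mathbb Z^m\subset\mathcal H$ is generated by the first $m-1$ columns of $\varepsilon A$. The nonzero eigenvalues of $A$ have product $m^{(m-1)/2}$. This product is the sum of the $m$ principal minors of order $m-1$, which are equal by cyclic symmetry. So $\mathcal L$ has covolume $(\varepsilon\sqrt m)^{m-1}/m$.

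Let $\Omega=\{z\in\mathcal H:\Psi(z)\le\ell\}$ and $s=(1-p)/p\ge1$. Every $z\in\Omega$ satisfies $s\sum_i(\e^{z_i}-1-z_i)\le m$, and each summand is nonnegative. Thus
\[
\operatorname{vol}\Omega\le\e^m\Big(\int_{\mathbb R}\e^{-s(\e^z-1-z)}dz\Big)^{m-1}=\e^m\big(\e^ss^{-s}\Gamma(s)\big)^{m-1}\le\e^m\big(\e\sqrt{2p}\big)^{m-1}.
\]
The last step uses $\Gamma(s)\le\e\,s^{s-1/2}\e^{-s}$ for $s\ge1$, and $1/s\le2p$. This volume is smaller than the covolume, because
\[
2\e^4p\,(\e m)^{2/(m-1)}<120p\le\varepsilon^2m .
\]
Hence some $v\in\mathcal H$ lies outside $\Omega+\mathcal L$. Take $\pi_i$ proportional to $\e^{v_i}$. Then $\Psi(\ln\pi-LN)=\Psi(v-\varepsilon AN)>\ell$ for all $N\in\mathbb Z^m$. The infimum over $N$ is attained, since $\Psi$ has compact sublevel sets on $\mathcal H$ and $\mathcal L$ is discrete. So Lemma \ref{L6}(b) holds. \qed

\subsection{The Proof of Theorem \ref{T4}}

\paragraph{Part (i).} A single group can be split in two, so let $m=2$. For a pair $N$ of nonnegative integers, put $t_i(N)=n\pi_i\e^{-(LN)_i}$. Let $F_1(N_2)$ be the least $N_1\ge0$ with $t_1(N)\le N_1+1$, and define $F_2(N_1)$ symmetrically. Both are nonincreasing maps of $\{0,\dots,n\}$ into itself, so $F_1\circ F_2$ is nondecreasing and has a fixed point. This gives a pair $N$ with
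\begin{equation}\label{two}
t_i\le N_i+1\ \text{ for both }i,\qquad t_i\e^{L_{ii}}>N_i\ \text{ whenever }N_i\ge1 .
\end{equation}

Let $k=N_1+N_2$. As $n\pi_i\e^{-\Lambda k}\le t_i\le n\e^{-\lambda k}$, \eqref{two} implies $k=\Theta(\ln n)$. We apply Lemma \ref{L4} to the uniform density $f$ on the vectors $x$ with group counts $N$. Condition (a) holds with $\zeta=O(\ln k)$, because $na(x)=t_1+t_2\le k+2$. Condition (c) holds because $f_j\le(\min_i\pi_i)^{-j}$, while \eqref{two} gives $n\e^{-u_x(x_l)}\ge\e^{-\Lambda}$ for every $l$.

For condition (b), we have $1/f(x)=k!\prod_i\pi_i^{N_i}/N_i!$, and therefore
\[
\frac{\binom nkQ(x)}{f(x)}=(1+o(1))\prod_{i=1}^2\frac{(t_i\e^{L_{ii}})^{N_i}\e^{-t_i}}{N_i!}.
\]
A factor with $N_i=0$ is at least $1/\e$. If $N_i\ge1$, put $z=t_i\e^{L_{ii}}/N_i$, which lies between $1$ and $(1+1/N_i)\e^{L_{ii}}$. The logarithm of the factor is then at least
\[
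N_i\big(1+\ln z-z\e^{-L_{ii}}\big)-O(\ln k).
\]
The bracket is concave in $z$, and at both endpoints it is at least $1-\e^{-L_{ii}}-1/N_i$. The product is thus at least $\exp(k\inf W-O(\ln k))$, which proves (b).

\paragraph{Part (ii).} Read indices modulo $3$. We check Lemma \ref{L6} with $d=\ln(10/9)$. Put $\alpha=\ln(19/18)$ and $\beta=\ln19$. For $v\in\mathbb R^3$, the entry $(Lv)_i$ equals $\alpha v_i+\beta v_{i+1}$ plus a term that does not depend on $i$. Choosing $i$ to maximize $|v_{i+1}-v_{i+2}|$ shows that
\begin{equation}\label{three}
\max_i|(Lv)_i-(Lv)_{i+1}|\ge(\beta-\alpha)\max_i|v_i-v_{i+1}|=\ln18\cdot\max_i|v_i-v_{i+1}| .
\end{equation}

In condition (a), $(L\tau)_i$ is minimal at every $i$ in the support of $\tau$. If the support were $\{i\}$ or $\{i,i+1\}$, we would have $(L\tau)_i>(L\tau)_{i+1}$, which is impossible. So the support is full and $L\tau$ is constant. By \eqref{three}, $\tau$ is uniform.

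For condition (b), let $z=\ln\pi-LN$ with $N\in\mathbb Z^3$. If $N$ is constant, then $z_1-z_2=\ln4$. Otherwise, by \eqref{three}, two coordinates of $z$ differ by at least $\ln18-\ln4>\ln4$. In either case, relabel the coordinates so that $|z_1-z_2|\ge\ln4$. The weighted arithmetic--geometric mean inequality gives
\[
\frac{\e^{z_1}+\e^{z_2}+\e^{z_3}}3\ge\Big(\frac{\e^{z_1}+\e^{z_2}}2\Big)^{2/3}\e^{z_3/3}.
\]
Consequently,
\[
\Psi(z)\ge\frac23\ln\cosh\frac{z_1-z_2}2\ge\frac23\ln\frac54>\ln\frac{10}9=d,
\]
and Lemma \ref{L6} applies. \qed

\end{document}
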